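# A Sharp Smoothed Penalty Bound for the Symmetric ADMM with Two Relaxation Factors on Non-Separable Weakly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a fixed penalty the symmetric alternating direction method of multipliers needs when neither block is smooth. The objective consists of two closed convex terms and a nonconvex coupling term with Lipschitz gradient. The feasible set is bounded and satisfies a Slater condition. The two relaxation factors lie in a standard region from the convex theory, and proximal terms are required only if a constraint block lacks full column rank. Let $d$ be the dimension of the null space of the constraints, and perturb the right-hand side and the linear term by uniform noise of size $\sigma$. We prove that, except with probability $O(\beta^{-1}\sigma^{-(d+1)})$, the method with penalty $\beta$ converges R-linearly to a stationary point from every starting point. The bound is uniform over the problem class and uses no Kurdyka-Łojasiewicz or error bound hypothesis. For the method without proximal terms and every pair of factors in the region, polyhedral examples attain this order: for all $\beta\ge\sigma^{-(d+1)}$ when $d$ is odd, and for all $\beta\ge\sigma^{-(d+2)}$ when $d$ is even. In particular, a high-probability guarantee that covers all starting points requires a penalty exponential in $d$.

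**Keywords:** Symmetric Alternating Direction Method of Multipliers, Non-Separable Structure, Nonconvex Optimization, Penalty Parameter, Smoothed Analysis

## 1. Introduction

Consider the non-separable problem

$$\min_{z=(x,y)}\ f(x)+g(y)+H(x,y)-\langle v,z\rangle,\quad\text{s.t. } Ax+By=b. \tag{1}$$

Here $f$ and $g$ are closed proper convex functions, and $H$ is a possibly nonconvex function with Lipschitz gradient. Both $f$ and $g$ may be nonsmooth and may encode constraints. Weakly convex $f$ and $g$ are also covered, because moving concave quadratics into $H$ does not alter the iteration below. We write $K=[A\ B]\in\mathbb R^{m\times n}$, $\Psi=f+g+H$, and

$$\ell(z,\lambda)=\Psi(z)-\langle v,z\rangle-\langle\lambda,Kz-b\rangle,\qquad \mathcal L_\beta(z,\lambda)=\ell(z,\lambda)+\tfrac\beta2\|Kz-b\|^2 .$$

The symmetric alternating direction method of multipliers (ADMM) with relaxation factors $r$ and $s$ is

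$$\begin{cases}
x^{k}=\arg\min_x\ \mathcal L_\beta(x,y^{k-1},\lambda^{k-1})+\frac\beta2\|x-x^{k-1}\|_{Q_1}^2,\\
\lambda^{k-\frac12}=\lambda^{k-1}-r\beta(Ax^k+By^{k-1}-b),\\
y^{k}=\arg\min_y\ \mathcal L_\beta(x^k,y,\lambda^{k-\frac12})+\frac\beta2\|y-y^{k-1}\|_{Q_2}^2,\\
\lambda^{k}=\lambda^{k-\frac12}-s\beta(Ax^k+By^{k}-b).
\end{cases}\tag{2}$$

The matrices $Q_1,Q_2\succeq0$ satisfy $A^TA+Q_1\succ0$ and $B^TB+Q_2\succ0$. When $A$ and $B$ have full column rank one may take $Q_1=Q_2=0$, which is the *basic form*. Throughout the paper,

$$|r|<1,\qquad r+s>0,\qquad (1-s)^2<(1+r)(2-r-s). \tag{3}$$

This region comes from the convex theory of He *et al.* [2] [3], Gu *et al.* [4] and Bai *et al.* [5]. It contains the classical ADMM $(0,1)$, the pairs $(0,s)$ with $0<s<(1+\sqrt5)/2$, and the pairs $(r,r)$ with $0<r<1$.

For nonconvex problems, most results assume that $g$ is smooth and that the range of $B$ contains that of $A$. A penalty proportional to the Lipschitz constant of the gradient then suffices [6]-[8], and Themelis and Patrinos [9] obtained tight thresholds. Coupling terms and symmetric multiplier updates were treated in [10]-[12].

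Our starting point is the work of Lu and Wang [1], who asked for explicit parameter ranges for the basic symmetric method on non-separable problems. Their scheme is (2) with $B=I$ and second factor equal to one. Their Assumption A makes the penalty so negative that the $y$-subproblem is strongly concave. We therefore work with positive penalties and do not use their results.

Much less is known when both blocks are nonsmooth. Zhang and Luo [13] handled box constraints by adding a smoothing sequence to the method and proving a dual error bound. Xie *et al.* [14] obtained local convergence under a second-order condition. The closest work is that of Lin *et al.* [15]. For composite problems, which may have nonconvex prox-regular constraint sets, they showed that the classical ADMM with a sufficiently large fixed penalty has square-summable residuals, provided a subtransversality condition holds at all stationary points. Convergence of the sequence then follows from the Kurdyka-Łojasiewicz property. They also showed that the method can fail when subtransversality is weakened.

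Such a threshold depends on regularity constants at unknown stationary points, and there is no Lipschitz constant of $\nabla g$ to replace them. This leaves open how large the penalty must be. We answer the question in the smoothed model of Spielman and Teng [16]: the functions are arbitrary, while the coordinates of $(b,v)$ are perturbed independently and uniformly by at most $\sigma$. Let $d=\dim\ker K$. For problems with a bounded feasible set and a Slater condition (Assumption A), we prove the following.

- **Sufficiency (Theorem 10).** With probability at least $1-\delta$, scheme (2) converges R-linearly from every starting point for every
$$\beta\ge \frac{C}{\delta\,\sigma^{d+1}} .$$
The constant $C$ depends on $f,g,H$ only through the Lipschitz constant of $\nabla H$ and one size bound.

- **Necessity (Theorem 12).** For the basic form and every pair in (3), neither the exponent of $\delta$ nor that of $\sigma$ can be lowered. The examples have polyhedral $f,g$ and quadratic $H$, and their starting points depend on the data.

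The proof of sufficiency has two parts. A maximal inequality shows that, except with probability $O(1/(S\sigma^{d+1}))$, certain convexified value functions have curvature at most $S$ near all approximate stationary points. A merit function built from variances over windows of about $\sqrt\beta$ iterations then shows that $\beta\ge CS$ suffices.

Several ingredients have precedents. Convexified subproblems were used to control multipliers in [13], and a residual-augmented merit function appears in [15]. Perturbing $(b,v)$ to obtain nondegeneracy goes back to Spingarn and Rockafellar [17].

## 2. Preliminaries

**Notations.** We put $\gamma=r+s$, $\kappa=1-rs/\gamma$ and $Q=\operatorname{diag}(Q_1,Q_2)$. By (3), $0<\gamma<2$, and $\kappa>0$ because $rs\le\gamma^2/4$. We write $\Phi(z)=f(x)+g(y)$ and $\partial\Psi=\partial\Phi+\nabla H$, and let $L\ge1$ be a Lipschitz constant of $\nabla H$. Closed balls are denoted by $\mathbb B(u,\rho)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

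**Definition 1.** A *triple* is a point $(z,\lambda,\xi)$ with $\xi\in\partial\Psi(z)-v-K^T\lambda$. Its infeasibility is $e=Kz-b$. The residual of $(z,\lambda)$ is

$$\operatorname{res}(z,\lambda)=\operatorname{dist}\big(v+K^T\lambda,\partial\Psi(z)\big)+\|Kz-b\|,$$

and $(z,\lambda)$ is a *stationary point* if its residual is zero.

Since $\Psi+\frac L2\|\cdot\|^2$ is convex, every triple satisfies

$$\ell(z',\lambda)\ge\ell(z,\lambda)+\langle\xi,z'-z\rangle-\tfrac L2\|z'-z\|^2\quad\text{for all } z'. \tag{4}$$

We use three standard facts [18] [19].

- **(F1)** Let $\Theta:\mathbb R^N\to\mathbb R^N$ be Lipschitz. For almost every value, $\Theta$ is differentiable with invertible derivative at every preimage of that value. This follows from Rademacher's theorem and the area formula.
- **(F2)** A family of closed balls with positive bounded radii has a countable disjoint subfamily such that every ball of the family lies in the fivefold enlargement of a selected ball.
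- **(F3)** For a finite positive measure $\mathfrak m$ on $\mathbb R^m$, the set where $\sup_{\tau>0}\tau^{-m}\mathfrak m(\mathbb B(b,\tau))\ge S$ has Lebesgue measure at most $C_m\,\mathfrak m(\mathbb R^m)/S$.

The first lemma is a localized form of a classical consequence of (F3).

**Lemma 1.** Let $\varphi$ be convex on the unit ball of $\mathbb R^m$ with $|\varphi|\le C_0$. Let $b$ be uniform on $[-\sigma,\sigma]^m$, where $\sigma\le1/(8\sqrt m)$. The probability that

$$\varphi(b+h)+\varphi(b-h)-2\varphi(b)>S\|h\|^2\quad\text{for some }\|h\|\le\tfrac18 \tag{5}$$

is at most $C/(S\sigma)$, where $C$ depends only on $m$ and $C_0$.

*Proof.* The distributional Laplacian $\mathfrak m$ of $\varphi$ is a positive measure, and $\varphi$ is $C$-Lipschitz on $\mathbb B(0,3/4)$. Integrating by parts against a cutoff function gives

$$\mathfrak m(\mathbb B(b,\tau))\le C\tau^{m-1}\qquad(\|b\|\le\tfrac18,\ \tau\le\tfrac14). \tag{6}$$

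Suppose (5) holds. Subtract a supporting affine function at $b$ to obtain a convex $\psi\ge0$ with $\psi(b)=0$. At one of the points $b\pm h$ we have $\psi>S\|h\|^2/2$. By convexity the same inequality holds on one side of a hyperplane through that point, hence on a fixed fraction of the sphere of radius $2\|h\|$ about $b$.

By Green's formula, the mean of $\psi$ on this sphere is $c_m\int_0^{2\|h\|}\tau^{1-m}\mathfrak m(\mathbb B(b,\tau))\,d\tau$. Therefore $\mathfrak m(\mathbb B(b,\tau))\ge cS\tau^m$ for some $\tau\le1/4$, and (6) forces $\tau\le C/S$.

We may assume $C/S\le\sigma$, since otherwise the lemma is trivial. Then $\mathbb B(b,\tau)\subset\mathbb B(0,2\sqrt m\sigma)$, and the latter ball has mass at most $C\sigma^{m-1}$ by (6). Apply (F3) to the restriction of $\mathfrak m$ to this ball and divide by $(2\sigma)^m$. □

For large $\beta$ the subproblems in (2) are strongly convex, so the iteration is well defined. Set

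$$\mu^k=\lambda^k/\beta,\quad w^k=(z^k,\mu^k),\quad \Delta^k=w^k-w^{k-1},\quad e^k=Kz^k-b,\quad \tilde e^k=e^k-B\Delta y^k,$$

where $\Delta x^k,\Delta y^k,\Delta z^k,\Delta\mu^k$ denote the components of $\Delta^k$.

**Lemma 2.** For $k\ge1$ let $h^k=(\nabla_xH(x^k,y^{k-1}),\nabla_yH(z^k))$, and define $\pi^k=(\pi^k_x,\pi^k_y)$ by

$$\pi_x^k=A^T(\mu^{k-1}-\tilde e^k)-Q_1\Delta x^k,\qquad \pi_y^k=B^T(\mu^{k-1}-r\tilde e^k-e^k)-Q_2\Delta y^k .$$

There are matrices $E$ and $G$, depending only on $A,B,Q,r,s$, such that

$$e^k=E\Delta^k,\qquad \pi^k=K^T\mu^k+G\Delta^k . \tag{7}$$

With $\xi^k=\beta G\Delta^k+\nabla H(z^k)-h^k$, the point $(z^k,\lambda^k,\xi^k)$ is a triple, and for $\beta\ge1$,

$$\|e^k\|\le C\|\Delta^k\|,\qquad\|\xi^k\|\le C\beta\|\Delta^k\|. \tag{8}$$

Moreover, for $i,j\ge1$,

$$\min\big\{\langle\pi_x^i-\pi_x^j,x^i-x^j\rangle,\ \langle\pi_y^i-\pi_y^j,y^i-y^j\rangle\big\}\ge-\frac L\beta\big(\|z^i-z^j\|+\|z^{i-1}-z^{j-1}\|\big)^2. \tag{9}$$

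*Proof.* The multiplier updates give $\Delta\mu^k=-r\tilde e^k-se^k$, that is, $e^k=(rB\Delta y^k-\Delta\mu^k)/\gamma$. This proves (7). The optimality conditions of (2) read $\beta\pi^k+v-h^k\in\partial\Phi(z^k)$, so $(z^k,\lambda^k,\xi^k)$ is a triple and (8) holds. Monotonicity of $\partial f$ and $\partial g$ gives (9). □

The next lemma is the contraction inequality of the convex theory [3]-[5], written as a statement of linear algebra.

**Lemma 3.** Let $t=(1-r)/(1+r)$. There are $c>0$ and a positive definite quadratic form $\mathcal E$ with the following property. Let $w^{k-2},w^{k-1},w^k$ be any vectors with $Kz^j=E\Delta^j$ for $j=k-1,k$, and put $\pi^j=K^T\mu^j+G\Delta^j$. Then

$$\begin{aligned}\mathcal E(w^k,w^{k-1})-\mathcal E(w^{k-1},w^{k-2})&+c(\|\Delta^k\|^2+\|\Delta^{k-1}\|^2)\\ &\le-\langle\pi^k,z^k\rangle-t\langle\pi^k_y-\pi_y^{k-1},\Delta y^k\rangle .\end{aligned}\tag{10}$$

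*Proof.* Write $e=Kz^k$, $e^-=Kz^{k-1}$, $q=B\Delta y^k$ and $\tilde e=e-q$. Define

$$\mathcal E_0(w)=\tfrac12\Big(\kappa\|By\|^2-\tfrac{2r}\gamma\langle By,\mu\rangle+\tfrac1\gamma\|\mu\|^2+\|z\|_Q^2\Big).$$

We have $\kappa q-\frac r\gamma\Delta\mu^k=q+r\tilde e$ and $\frac1\gamma(\Delta\mu^k-rq)=-e$. Hence

$$\mathcal E_0(w^k)-\mathcal E_0(w^{k-1})=\langle q+r\tilde e,By^k-\tfrac q2\rangle-\langle e,\mu^{k-1}+\tfrac12\Delta\mu^k\rangle+\langle Q\Delta z^k,z^k-\tfrac12\Delta z^k\rangle,$$

$$\langle\pi^k,z^k\rangle=\langle\mu^{k-1}-\tilde e,e\rangle-\langle q+r\tilde e,By^k\rangle-\langle Q\Delta z^k,z^k\rangle .$$

These two expressions sum to $-\frac12\big[(1-r)\|\tilde e\|^2+(1-s)\|e\|^2+\|\Delta z^k\|_Q^2\big]$.

Since $\pi_y^{k-1}=B^T(\mu^{k-1}-(1-s)e^-)-Q_2\Delta y^{k-1}$, we also have

$$\langle\pi_y^k-\pi_y^{k-1},\Delta y^k\rangle\le\langle rq-(1+r)e+(1-s)e^-,q\rangle-\tfrac12\big(\|\Delta y^k\|_{Q_2}^2-\|\Delta y^{k-1}\|_{Q_2}^2\big).$$

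By (3) there is $\omega$ with $(1-s)^2/(1+r)<\omega<2-\gamma$. Put $\mathcal E_1^k=\mathcal E_0(w^k)+\frac\omega2\|Kz^k\|^2+\frac t2\|\Delta y^k\|_{Q_2}^2$. Combining the above,

$$\begin{aligned}&\mathcal E_1^k-\mathcal E_1^{k-1}+\langle\pi^k,z^k\rangle+t\langle\pi_y^k-\pi_y^{k-1},\Delta y^k\rangle\\
&\quad\le-\tfrac12\Big[(2-\gamma-\omega)\|e\|^2+\omega\|e^-\|^2-2t(1-s)\langle e^-,q\rangle+t(1-r)\|q\|^2+\|\Delta z^k\|_Q^2\Big].\end{aligned}$$

By the choice of $\omega$, the bracket is positive definite in $(e,e^-,q,Q^{1/2}\Delta z^k)$. As $A\Delta x^k=e-e^--q$ and $\Delta\mu^k=rq-\gamma e$, the right side is at most $-2c\|\Delta^k\|^2$ for some $c>0$.

Take $\mathcal E(w^k,w^{k-1})=\mathcal E_1^k+c\|\Delta^k\|^2$. This form is positive definite because $\kappa\gamma-r^2=\gamma(1-r)>0$, $A^TA+Q_1\succ0$ and $B^TB+Q_2\succ0$. □

## 3. Convergence Analysis

The unperturbed data are normalized to $b=0$ and $v=0$.

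**Assumption A.** The functions $f,g$ are closed, proper and convex, $\nabla H$ is $L$-Lipschitz, (3) holds, and $d=\dim\ker K\ge1$. For some $R\ge1$:

- $\|z\|\le R(1+\|Kz\|)$ and $\Psi(z)\ge-R(1+\|Kz\|^2)$ for all $z\in\operatorname{dom}\Phi$;
- for every $\|b\|\le1$ there is $z_b$ with $Kz_b=b$ and $\Psi(z_b)\le R$.

After a translation and a scaling of the constraint, these two conditions hold for some $R$ whenever the feasible set is bounded and the right-hand side is interior to $K\operatorname{dom}\Phi$.

In this section $\|b\|,\|v\|\le1/8$. **The constants $c,C$ depend only on $A,B,Q,r,s,L,R$**, and thereby on the dimensions.

**Lemma 4.** Every triple with $\|e\|\le1/16$ satisfies $\|\lambda\|\le C(1+\|\xi\|)$.

*Proof.* For $\lambda\ne0$, apply (4) with $z'=z_{b'}$, where $b'=b+\lambda/(2\|\lambda\|)$. Both $z$ and $z'$ have norm at most $2R$. Also $\ell(z',\lambda)\le C-\|\lambda\|/2$ and $\ell(z,\lambda)\ge-C-\|\lambda\|/16$. □

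### 3.1. Regularity of the Perturbed Problem

The function $\hat\Psi=\Psi+L\|\cdot\|^2$ is $L$-strongly convex. For $u\in\mathbb R^n$ let

$$V(u,b)=\min\{\hat\Psi(z)-\langle u,z\rangle: Kz=b\},$$

and for $\|b\|\le 1$ let $z(u,b)$ be the minimizer. It has norm at most $2R$ and is $1/L$-Lipschitz in $u$.

For $\|b\|<1$, the function $V$ is locally bounded, concave in $u$ and convex in $b$, hence continuous. By uniqueness of the minimizer and lower semicontinuity of $\hat\Psi$, the map $z(u,b)$ is continuous there too.

Let $\Pi$ be the orthogonal projection onto $\ker K$, and put

$$T_b(u)=\Pi\big(u-2Lz(u,b)\big),\qquad \rho_0=2+4LR .$$

The map $T_b$ is $3$-Lipschitz. If $T_b(u)=\Pi v$, then $z(u,b)$ is stationary for (1) with a suitable multiplier.

**Definition 2.** Let $S\ge1$. The pair $(u,b)$ is *$S$-flat* if

$$V(u,b+h)+V(u,b-h)-2V(u,b)\le S\|h\|^2\quad\text{for all }\|h\|\le\tfrac18 .$$

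The data $(b,v)$ are *$S$-regular* if for every $u\in\ker K$ with $\|u\|<\rho_0$ there is $u'\in\ker K$ such that $(u',b)$ is $S$-flat and

$$\|u'-u\|\le\tfrac18\|T_b(u)-\Pi v\| .$$

Adding an element of the range of $K^T$ to $u$ changes $V(u,\cdot)$ by a linear function. Thus flatness and $z(u,b)$ depend on $u$ only through $\Pi u$.

**Lemma 5.** Let $(b,v)$ be uniform on $[-\sigma,\sigma]^{m+n}$, where $\sigma\le1/(8\sqrt n)$. The probability that $(b,v)$ is not $S$-regular is at most $C/(S\sigma^{d+1})$.

*Proof.* By continuity, the pairs that are not flat form an open set, and so do the data that are not regular. Let $\mathcal B_b$ be the set of $u\in\ker K$ with $\|u\|<2\rho_0$ for which $(u,b)$ is not flat, and let $|\cdot|$ denote Lebesgue measure on $\ker K$. For such $u$ we have $|V(u,\cdot)|\le C$ on the unit ball. Lemma 1 and Fubini's theorem give

$$\mathbb E|\mathcal B_b|\le C/(S\sigma).$$

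Fix $b$. For each $v$ such that $(b,v)$ is not regular, there is a ball $\mathbb B(u,\rho)\subset\mathcal B_b$ in $\ker K$ with $\|T_b(u)-\Pi v\|\le8\rho$. We may take $\rho>0$ because $\mathcal B_b$ is open.

Select disjoint balls $\mathbb B(u_i,\rho_i)$ from this family by (F2). For each such $v$ there is then an $i$ with

$$\|\Pi v-T_b(u_i)\|\le8\cdot5\rho_i+3\cdot5\rho_i=55\rho_i .$$

Hence these vectors $\Pi v$ lie in a set of measure at most $55^d|\mathcal B_b|$. The vector $\Pi v$ is independent of $b$ and has density at most $C\sigma^{-d}$. Taking the expectation over $b$ finishes the proof. □

**Lemma 6.** Let $(b,v)$ be $S$-regular. Any two triples $(z,\lambda,\xi)$ and $(z',\lambda',\xi')$ with $\|e\|,\|e'\|\le1/16$ satisfy

$$\|\lambda-\lambda'\|\le C\sqrt S\,\varrho,\qquad \varrho=\|z-z'\|+\|\xi\|+\|\xi'\|+\sqrt S(\|e\|+\|e'\|). \tag{11}$$

*Proof.* If $\varrho>1$, use Lemma 4. Assume $\varrho\le1$ and put $u=v+\xi+2Lz$. Then $\|u\|<\rho_0$ and $u+K^T\lambda\in\partial\hat\Psi(z)$. Regularity, applied to $\Pi u$, provides a flat pair $(\hat u,b)$ with $\hat u\in u+\ker K$ and

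$$8\|\hat u-u\|\le\|\xi\|+2L\|z-z(u,b)\|. \tag{12}$$

Let $\hat z=z(\hat u,b)$, and let $\hat\lambda$ be a subgradient of $V(\hat u,\cdot)$ at $b$. For $\|h\|\le1/8$ we have

$$\begin{aligned}
V(\hat u,b+h)&\le V(\hat u,b)+\langle\hat\lambda,h\rangle+S\|h\|^2,\\
V(\hat u,b+h)&\ge\hat\Psi(z)-\langle\hat u,z\rangle+\langle\lambda,h-e\rangle-\tfrac1{2L}\|u-\hat u\|^2,\\
\hat\Psi(z)-\langle\hat u,z\rangle&\ge V(\hat u,b)+\langle\hat\lambda,e\rangle+\tfrac L2\|z-\hat z\|^2 .
\end{aligned}$$

The first line follows from flatness and the subgradient inequality at $b-h$. The other two follow from strong convexity at $z$ and at $\hat z$. Together they give

$$\langle\lambda-\hat\lambda,h-e\rangle+\tfrac L2\|z-\hat z\|^2\le S\|h\|^2+\tfrac1{2L}\|u-\hat u\|^2 . \tag{13}$$

Take $h=e$ and use $\|\hat z-z(u,b)\|\le\|u-\hat u\|/L$. This yields

$$\|z-z(u,b)\|\le\sqrt{2S/L}\,\|e\|+2\|u-\hat u\|/L .$$

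Substituting in (12), we obtain $\|u-\hat u\|\le C\varrho$. The vector $u'=v+\xi'+2Lz'$ then also satisfies $\|u'-\hat u\|\le C\varrho$, and (13) holds for the second triple with $u'$ in place of $u$.

If $\lambda\neq\hat\lambda$, take $h=e+\tau(\lambda-\hat\lambda)/\|\lambda-\hat\lambda\|$ in (13), with $0<\tau\le1/16$. This gives

$$\tau\|\lambda-\hat\lambda\|\le2S\tau^2+C\varrho^2 .$$

Choose $\tau=\varrho/(16\sqrt S)$, or let $\tau\to0$ if $\varrho=0$. Then $\|\lambda-\hat\lambda\|\le C\sqrt S\varrho$. The same argument applies to $\lambda'$. □

### 3.2. A Merit Function on Long Windows

Let $M\le\sqrt\beta$ be a positive multiple of $4$, and let $I_k=\{k-M+1,\dots,k\}$. For a quadratic form $\mathcal Q$ and vectors $X^i$, $i\in I_k$, with mean $\bar X$, recall that

$$\frac1{M^2}\sum_{i<j}\mathcal Q(X^i-X^j)=\frac1M\sum_i\mathcal Q(X^i-\bar X)=\frac1M\sum_i\mathcal Q(X^i)-\mathcal Q(\bar X). \tag{14}$$

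With all indices running over $I_k$, define

$$a_k=\frac1M\sum_i\|\Delta^i\|^2,\qquad \hat a_k=a_k+a_{k-1},\qquad \bar\ell_k=\frac1M\sum_i\ell(z^i,\lambda^i),$$

$$D_k=\frac1{M^2}\sum_{i<j}\big(\|\Delta^i-\Delta^j\|^2+\|\Delta^{i-1}-\Delta^{j-1}\|^2\big),$$

$$U_k=\frac1{M^2}\sum_{i<j}\mathcal E(w^i-w^j,w^{i-1}-w^{j-1}).$$

Thus $D_k$ is a variance of the steps and $U_k$ is a variance of the iterates. The constants in the next two lemmas do not depend on $M$.

**Lemma 7.** For $k\ge M$ we have $ca_k\le U_k\le CM^2a_k$. For $k>M$,

$$U_k-U_{k-1}+cD_k\le C\big(M^{-1/2}+M^2/\beta\big)\hat a_k . \tag{15}$$

*Proof.* The lower bound on $U_k$ follows from (14) and $\|\Delta^i\|^2\le2\|w^i-\bar w\|^2+2\|w^{i-1}-\bar w\|^2$, applied on $I_k$ and on $I_{k-1}$. The upper bound holds because any two of $w^{k-M},\dots,w^k$ are at distance at most $M\sqrt{a_k}$.

By (7), Lemma 3 applies to $w^{i-2}-w^{j-2}$, $w^{i-1}-w^{j-1}$, $w^i-w^j$. Summing over $i<j$ in $I_k$ and using (14), we bound the left side of (15) by

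$$-\frac1{M^2}\sum_{i<j}\langle\pi^i-\pi^j,z^i-z^j\rangle-\frac tM\sum_i\langle\pi_y^i-\pi_y^{i-1},\Delta y^i\rangle+\frac t{M^2}\langle\pi_y^k-\pi_y^{k-M},y^k-y^{k-M}\rangle .$$

By (9), the first two terms are at most $CM^2\hat a_k/\beta$. Again by (9), we may add the corresponding $x$-product to the third term at a cost of $C\hat a_k/\beta$. By (7), the resulting product is

$$\begin{aligned}\langle\pi^k-\pi^{k-M},z^k-z^{k-M}\rangle&=\langle\mu^k-\mu^{k-M},E(\Delta^k-\Delta^{k-M})\rangle+\langle G(\Delta^k-\Delta^{k-M}),z^k-z^{k-M}\rangle\\&\le C\,M\sqrt{a_k}\,\sqrt{M\hat a_k}.\end{aligned}$$

Dividing by $M^2$ gives (15). □

For each $k$, fix an index $i_k$ in the first quarter of $I_k$ and an index $j_k$ in the last quarter such that $\|\Delta^{i_k}\|^2,\|\Delta^{j_k}\|^2\le4a_k$.

**Lemma 8.** For $\beta\ge C$ and $k>M$,

$$\bar\ell_k-\bar\ell_{k-1}\le-c\beta\hat a_k+C\beta D_k+\frac C{\beta M^2}\|\lambda^{j_k}-\lambda^{i_k}\|^2 . \tag{16}$$

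*Proof.* For $i\ge2$, apply (4) to the $i$-th triple with $z'=z^{i-1}$:

$$\ell(z^i,\lambda^i)-\ell(z^{i-1},\lambda^{i-1})\le\beta\big[\langle G\Delta^i,\Delta z^i\rangle-\langle\Delta\mu^i,E\Delta^{i-1}\rangle\big]+2L\|\Delta^i\|^2 .$$

The bracket is a fixed quadratic form in $(\Delta^i,\Delta^{i-1})$, and this pair lies in the subspace $K\Delta z^i=E(\Delta^i-\Delta^{i-1})$.

Consider the smaller subspace on which also $\Delta\mu^i=0$ and $\Delta^i=\Delta^{i-1}$. There $A\Delta x^i=-B\Delta y^i$, and the bracket equals $-\kappa\|B\Delta y^i\|^2-\|\Delta z^i\|_Q^2$, which is negative definite. By compactness of the unit sphere, on the larger subspace the bracket is at most

$$-c(\|\Delta^i\|^2+\|\Delta^{i-1}\|^2)+C\big(\|\Delta\mu^i\|^2+\|\Delta^i-\Delta^{i-1}\|^2\big).$$

Now average over $I_k$, and let $\bar p$ be the mean of the vectors $\Delta\mu^i$. By (14), the mean of $\|\Delta^i-\Delta^{i-1}\|^2$ is at most $4D_k$, and the mean of $\|\Delta\mu^i\|^2$ is at most $\|\bar p\|^2+D_k$.

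Since $j_k-i_k\ge M/2$, the mean of $\Delta\mu^i$ over $i_k<i\le j_k$ differs from $\bar p$ by at most $\sqrt{2D_k}$. Hence

$$\|\bar p\|\le\sqrt{2D_k}+\frac{2\|\lambda^{j_k}-\lambda^{i_k}\|}{\beta M},$$

and (16) follows. □

**Lemma 9.** There are constants $\tau,\varepsilon>0$ with the following property. Let $\beta\ge C$, $M=4\lceil\varepsilon\sqrt\beta\rceil$ and

$$W_k=\bar\ell_k+\tau\beta U_k .$$

For every starting point there is an index

$$k_1\le C\beta\big(\log\beta+\|w^0\|^2+\|w^1\|^2\big) \tag{17}$$

such that $|W_k|\le C$ for $k\ge k_1$. For $k>k_1$ we also have $\|e^{i_k}\|,\|e^{j_k}\|\le1/16$ and

$$W_k-W_{k-1}\le-c\beta a_k+C\beta^{-2}\|\lambda^{j_k}-\lambda^{i_k}\|^2, \tag{18}$$

$$W_k-W_{k-1}\le-c\beta a_k+C\beta^{-2}. \tag{19}$$

*Proof.* The constants in Steps 1 and 2 do not depend on $M$ or $\tau$.

*Step 1: a window with small steps.* By Assumption A and (8), for $k\ge1$,

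$$\|z^k-z_b\|\le C(1+\|\Delta^k\|),\qquad \Psi(z^k)-\langle v,z^k\rangle\ge-C(1+\|\Delta^k\|^2). \tag{20}$$

Hence (4) with $z'=z_b$ gives $\beta\langle\pi^k,z^k-z_b\rangle\ge-C(1+\|\Delta^k\|^2)$.

Apply Lemma 3 to the sequence $w^k-(z_b,0)$, and call the resulting values of the quadratic form $\mathcal E_k$. Using (9), for $\beta\ge C$ and $k\ge2$ we get

$$\mathcal E_k-\mathcal E_{k-1}+c\|\Delta^k\|^2\le C/\beta .$$

Put $X=1+\|w^0\|^2+\|w^1\|^2$, so that $\mathcal E_1\le CX$. Summing over $\lceil\beta X/M\rceil$ consecutive disjoint windows, we find $k_0$ with $M<k_0\le3\beta X$ and $a_{k_0}\le C/\beta$.

*Step 2: bounds on $\bar\ell_k$.* By (4) with $z'=z_b$, together with (8) and (20),

$$\bar\ell_k\le C(1+\beta\sqrt{a_k}+\beta a_k). \tag{21}$$

Let $\bar\mu$ be the mean of $\mu^i$ over $I_k$. Some $l\in I_k$ satisfies $\|\Delta^l\|^2+\|\mu^l-\bar\mu\|^2\le CU_k$. Fix a constant $\eta\in(0,1]$ so small that $U_k\le\eta$ forces $\|e^l\|,\|e^{i_k}\|,\|e^{j_k}\|\le1/16$.

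If $U_k\le\eta$, then Lemma 4 at index $l$ and (14) show that the mean of $\|\lambda^i\|^2$ over $I_k$ is at most $C(1+\beta^2U_k)$. The mean of $\|e^i\|^2$ is at most $CU_k$. The Cauchy-Schwarz inequality and (20) give

$$\bar\ell_k\ge-C_1(1+\beta U_k)\quad\text{whenever }U_k\le\eta . \tag{22}$$

*Step 3: choice of constants.* Take $\tau\ge C_1+1$ so large that $D_k$ has a nonpositive coefficient when $\tau\beta$ times (15) is added to (16). Next take $\varepsilon$ small, and then $\beta$ large. This makes $M^{-1/2}+M^2/\beta$ as small as we wish, while $M^2\ge16\varepsilon^2\beta$. We can therefore arrange that:

- (18) holds for all $k>M$;
- $U_k\le2U_{k-1}$ for all $k>M$, by (15) and $\hat a_k\le C(U_k+U_{k-1})$;
- $U_{k_0}\le CM^2/\beta\le\eta/2$ and $W_{k_0}\le C\sqrt\beta+C\tau M^2\le\eta\beta/4$.

Moreover, (21) and Lemma 7 give $W_k\le C(1+\beta^2a_k)$. By (22), $W_k\ge\beta U_k-C_1$ whenever $U_k\le\eta$.

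*Step 4: induction.* Let $k>k_0$, and suppose $U_{k-1}\le\eta/2$ and $W_{k-1}\le\eta\beta/4$. Then $U_k\le\eta$. Lemma 4 bounds $\|\lambda^{i_k}\|$ and $\|\lambda^{j_k}\|$ by $C(1+\beta\sqrt{a_k})$, so (18) implies (19) for large $\beta$. Combining (19) with $W_k\le C(1+\beta^2a_k)$ gives

$$(1+c/\beta)(W_k-C_2)\le W_{k-1}-C_2 \tag{23}$$

for a constant $C_2$. For large $\beta$ it follows that $W_k\le\eta\beta/4$, and then $U_k\le(W_k+C_1)/\beta\le\eta/2$. This closes the induction.

Thus $W_k\ge-C_1$ for all $k\ge k_0$. By (23), $W_k\le C_2+1$ once $k\ge k_0+C\beta\log\beta$. □

### 3.3. The Main Theorem

**Theorem 10.** Suppose that Assumption A holds. There is a constant $C$, depending only on $A,B,Q,r,s,L,R$, for which the following statements are true. In each of them, $k_1$ satisfies (17).

(i) For all $\|b\|,\|v\|\le1/8$, all $\beta\ge C$, every starting point and every $N\ge1$,

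$$\frac1N\sum_{k=k_1+1}^{k_1+N}\operatorname{res}(z^k,\lambda^k)^2\le C\Big(\frac\beta N+\frac1\beta\Big).$$

(ii) If in addition $(b,v)$ is $S$-regular and $\beta\ge CS$, then

$$\sum_{k>k_1}\operatorname{res}(z^k,\lambda^k)^2\le C\beta . \tag{24}$$

(iii) Let $0<\delta<1$ and $0<\sigma\le1/(8\sqrt n)$, and let $(b,v)$ be uniform on $[-\sigma,\sigma]^{m+n}$. With probability at least $1-\delta$, the following holds simultaneously for all

$$\beta\ge\frac C{\delta\,\sigma^{d+1}}$$

and all starting points: the sequence $(z^k,\lambda^k)$ generated by (2) satisfies (24) and converges R-linearly to a stationary point of (1). The linear rate may depend on the instance and on $\beta$.

*Proof.* (i) Every index belongs to $M$ consecutive windows. Summing (19) therefore gives

$$\sum_{k=k_1+1}^{k_1+N}\|\Delta^k\|^2\le\sum_{k=k_1+1}^{k_1+N+M}a_k\le\frac C\beta+\frac{C(N+M)}{\beta^3}.$$

By (8), $\operatorname{res}(z^k,\lambda^k)\le C\beta\|\Delta^k\|$, and (i) follows.

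(ii) Apply Lemma 6 to the triples with indices $i_k$ and $j_k$. Since $M\le\sqrt\beta$ and $S\le\beta$, we have $\varrho\le C\beta\sqrt{a_k}$. The last term in (18) is thus at most $CSa_k$. When $\beta/S$ is large enough, we obtain

$$W_k-W_{k-1}\le-c\beta a_k\qquad(k>k_1). \tag{25}$$

Summing as in (i) proves (24).

(iii) By Lemma 5, with probability at least $1-\delta$ the data are $S$-regular for $S=C/(\delta\sigma^{d+1})$. Then (ii) applies. Consider the Lipschitz map of $\mathbb R^{n+m}$ into itself given by

$$\Theta(u,\lambda)=\big(u-z+\nabla H(z)-K^T\lambda,\ Kz\big),\qquad z=\operatorname{prox}_\Phi(u).$$

It does not depend on $b$, $v$ or $\beta$. By (F1), almost surely $\Theta$ has an invertible derivative at every preimage of $(v,b)$. These preimages are then isolated.

By (25), $\Delta^k\to0$. Hence $\xi^k\to0$ and $e^k\to0$, and $(z^k,\lambda^k)$ is bounded by Assumption A and Lemma 4. Put

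$$\zeta^k=\big(z^k+\xi^k+v+K^T\lambda^k-\nabla H(z^k),\ \lambda^k\big).$$

Then $\Theta(\zeta^k)=(v+\xi^k,b+e^k)\to(v,b)$. The sequence $\zeta^k$ is bounded and its steps tend to zero. Its cluster set is therefore a connected subset of $\Theta^{-1}(v,b)$, that is, a single point $\zeta^*$. Consequently $(z^k,\lambda^k)$ tends to a stationary point $(z^*,\lambda^*)$.

Let $C'$ denote constants that may depend on the instance, on $\beta$ and on the limit. Invertibility of the derivative at $\zeta^*$ and (8) give, for large $k$,

$$\|z^k-z^*\|+\|\lambda^k-\lambda^*\|\le C'\|\Delta^k\| .$$

Apply (4) to the $k$-th triple with $z'=z^*$, and to $(z^*,\lambda^*,0)$ with $z'=z^k$. With $\ell^*=\ell(z^*,\lambda^*)$, this yields $|\ell(z^k,\lambda^k)-\ell^*|\le C'\|\Delta^k\|^2$. So $W_k$ decreases to $\ell^*$, and by Lemma 7 and (25),

$$0\le W_k-\ell^*\le C'a_k\le C'(W_{k-1}-W_k).$$

Hence $W_k-\ell^*$, $a_k$ and $\|\Delta^k\|$ all decay geometrically. □

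**Remark 3.1.** If $B=I$ and $\nabla g$ is $L_g$-Lipschitz, the test points $z(u,b)\pm(0,h)$ show that every pair $(u,b)$ is $(L_g+3L)$-flat. Part (ii) then gives the familiar rule $\beta\ge C(L_g+L)$. In general, $S$ takes the place of the missing constant $L_g$.

## 4. Sharpness of the Penalty Bound

We build a problem with many local minimizers. For suitable data, one of them traps the iteration while repelling it at short range. The motion near this minimizer reduces to a recursion in three variables. In this section, constants depend only on $r$ and $s$.

Put $\rho=(1-r)(1-s)=1-\gamma\kappa<1$. We claim that also $\rho>-1$. Otherwise $u=s-1\ge1/a$, where $a=1-r$, and

$$u^2+(1+r)u-(1-r^2)\ge(a-a^{-1}-1)^2\ge0,$$

which contradicts (3). Let $\operatorname{clip}$ denote the projection onto $[-1,1]$.

**Lemma 11.** Let $|t^*|\le1/2$ and let $\theta>0$ be sufficiently small. Starting from $P^0=\Lambda^0=0$ and $\nu^0=1$, the recursion

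$$\begin{aligned}
t^k&=\operatorname{clip}(\nu^{k-1}+\theta P^k),& F^k&=\theta(t^k-t^*)-2\theta^2P^k,\\
P^k&=P^{k-1}-F^k-r\Lambda^{k-1},& \Lambda^k&=\rho\Lambda^{k-1}+sF^k,\\
\nu^k&=\nu^{k-1}+\gamma(t^k-\nu^{k-1})
\end{aligned}\tag{26}$$

has a unique solution. It satisfies $|P^k|\le C$ and $|\Lambda^k|\le C\theta$ for all $k$, and $|\nu^{k-1}+\theta P^k|>1$ for infinitely many $k$.

*Proof.* For small $\theta$, the implicit equation for $P^k$ is a contraction, so the solution exists and is unique.

*Boundedness.* Suppose $|P^j|\le1/(4\theta)$ for $j\le k$. Then $|F^j|\le2\theta$ and $|\Lambda^j|\le C\theta$. Furthermore,

$$|\nu^j-t^j|=|1-\gamma|\,|t^j-\nu^{j-1}|\le|1-\gamma|\big(\operatorname{dist}(\nu^{j-1},[-1,1])+\theta|P^j|\big).$$

By induction,

$$|\nu^j-t^j|\le C\theta\max_{i\le j}|P^i|\le C. \tag{27}$$

The variable $Z^j=\kappa P^j-r\Lambda^j/\gamma$ satisfies $Z^j-Z^{j-1}=-F^j$. Put $Y^j=Z^j+|1-\nu^j|$ and $P_0=2/(1-|1-\gamma|)$. If $P^j\ge P_0$, then $Y^j\le Y^{j-1}$, as the following two cases show.

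- If $t^j=1$, then $F^j\ge0$ and $|1-\nu^j|=|1-\gamma|\,|1-\nu^{j-1}|$.
- If $t^j<1$, then $t^j-\nu^{j-1}\ge\theta P^j$. Hence
$$|1-\nu^j|\le(1-t^j)+|1-\gamma|(t^j-\nu^{j-1})\le|1-\nu^{j-1}|-2\theta .$$

If $P^j<P_0$, then $Y^j\le C$ directly. Therefore $Y^k\le C$, and so $P^k\le C$. The symmetric argument with $-Z^j+|1+\nu^j|$ gives $P^k\ge-C$.

Since $|P^{k+1}|\le2|P^k|+1$, the bound $1/(4\theta)$ persists at index $k+1$ when $\theta$ is small. The estimates thus hold for all $k$, and (27) improves to $|\nu^k-t^k|\le C\theta$.

*Recurrence.* Call $k$ *saturated* if $|\nu^{k-1}+\theta P^k|>1$. Suppose that only finitely many indices are saturated. Let $k_0$ be the last one, or $0$ if there is none. Then $|\nu^{k_0}|\ge1-C\theta$, so $|\nu^{k_0}-t^*|\ge1/4$.

After $k_0$, the vector $(P^k,\Lambda^k,\nu^k-t^*)$ evolves by a $3\times3$ matrix that depends continuously on $\theta$. Substitution in (26) shows that its eigenvalues $1+\zeta$ solve

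$$\zeta^2(\zeta+\gamma\kappa)+\theta^2(1+\zeta)(\gamma^2-\zeta^2)=0 .$$

The two small roots satisfy

$$\zeta=\pm\mathrm i\,\theta\sqrt{\gamma/\kappa}-\frac{\theta^2}2\Big(\frac\gamma\kappa-\frac1{\kappa^2}\Big)+O(\theta^3),\qquad |1+\zeta|^2=1+\frac{\theta^2}{\kappa^2}+O(\theta^3)>1 .$$

A bounded orbit must therefore lie on the eigenline of the third eigenvalue. As $\theta\to0$, this eigenvalue tends to the simple eigenvalue $\rho$, and its eigenline tends to the span of $(r/(1-\rho),1,0)$. Hence $|\nu^{k_0}-t^*|\le|\Lambda^{k_0}|\le C\theta$, a contradiction. □

**Theorem 12.** Let $(r,s)$ satisfy (3). There is $\sigma_1>0$, depending only on $r$ and $s$, with the following property. Let $d\ge1$, $0<\sigma\le\sigma_1$ and $\beta\ge\sigma^{-2}$, and take

$$A=-\begin{pmatrix}I_d\\0\end{pmatrix},\qquad B=I_{d+1},\qquad Q=0 .$$

There are polyhedral convex $f,g$ and a quadratic $H$, depending on $\beta$ and $\sigma$, that satisfy Assumption A with $L=2$ and $R=8d$, and for which the following holds. If $(b,v)$ is uniform on $[-\sigma,\sigma]^{m+n}$, then with probability at least

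$$\frac1{768}\,\min\Big\{1,\frac{\beta^{-1/2}}{(12\sigma)^{\lfloor(d+1)/2\rfloor}}\Big\}\,\min\Big\{1,\frac{\beta^{-1/2}}{(12\sigma)^{\lceil(d+1)/2\rceil}}\Big\} \tag{28}$$

there is a starting point from which the sequence (2) is bounded, does not converge, and satisfies $\limsup_k\operatorname{res}(z^k,\lambda^k)\ge\beta^{-1/2}/6$.

*Proof.* *The instance.* Put $\theta=(2\beta)^{-1/2}$, $N=\lfloor1/(6\sigma)\rfloor$ and $h=1/N$. Then $\theta\le\sigma$ and $6\sigma\le h\le12\sigma$. Define

$$\chi(u)=\max_{j\in\mathbb Z,\ |j|\le2N}\big\{(j+\tfrac12)hu-\tfrac12j(j+1)h^2\big\}.$$

On $[-2,2]$ this is the piecewise linear interpolant of $u^2/2$ on the grid $h\mathbb Z$. At each grid point in $[-1,1]$, the function $\chi(u)-u^2/2$ has subdifferential $[-h/2,h/2]$. Inside a grid cell with midpoint $\bar u$, its derivative is $\bar u-u$.

Let $d_1=\lfloor(d-1)/2\rfloor$ and $d_2=d-1-d_1$. Define vectors in $\mathbb R^{d-1}$ with disjoint supports by

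$$\alpha=\sigma(1,h,\dots,h^{d_1-1},0,\dots,0),\qquad\alpha'=\sigma(0,\dots,0,1,h,\dots,h^{d_2-1}),$$

where an empty group gives the zero vector. Write $y=(p,q,y_m)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$. Let $f$ be the indicator function of $[-2,2]^d$, and set

$$g(y)=\sum_{i=1}^d\chi(y_i)+\big|y_m+\theta(p-\tfrac h2)-\langle\alpha,q\rangle\big|,\qquad H=-\tfrac12(p^2+\|q\|^2)+p\langle\alpha',q\rangle .$$

Here $g\ge0$, the Hessian of $H$ has norm at most $2$, and $\|y\|\le2\sqrt d+\|Kz\|$ on $\operatorname{dom}\Phi$. With $z_b=(0,b)$, Assumption A holds for $R=8d$.

*The event.* Split $v=(v_x,v_y)$ and put $\bar v_i=v_{x,i}+v_{y,i}$ for $i\le d$. For a grid vector $q\in\{0,h,\dots,1-h\}^{d-1}$ let

$$p^*=\frac h2-\frac{b_m-\langle\alpha,q\rangle}\theta,\qquad t^*=\frac{\bar v_1-\langle\alpha',q\rangle+p^*-\bar p}\theta,$$

where $\bar p$ is the midpoint of the grid cell containing $p^*$. Consider the event that some grid vector $q$ satisfies

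$$|p^*|\le1,\qquad|p^*-\bar p|\le\sigma/2,\qquad|t^*|\le1/2 . \tag{29}$$

The two groups of coordinates of $q$ act as digits in base $N$. Thus $\langle\alpha,q\rangle$ and $\langle\alpha',q\rangle$ can be chosen independently among the multiples of $\sigma N^{-d_1}$ and of $\sigma N^{-d_2}$ in $[0,\sigma)$. Put $l_i=\min\{\theta,\sigma N^{-d_i}\}$.

The $N^{d_1}$ intervals $\langle\alpha,q\rangle+[0,l_1)$ are disjoint subsets of $[0,\sigma)$. As $b_m$ runs through one of them, $p^*$ runs through a subinterval of $[-1,1]$ that starts at a cell midpoint. So $|p^*-\bar p|\le\sigma/2$ on a fraction at least $\sigma/(2h)\ge1/24$ of the interval. The first two conditions in (29) can therefore be met with probability at least $N^{d_1}l_1/(48\sigma)$.

Given such a $b_m$, the third condition can be met if $\bar v_1$ lies in one of the $N^{d_2}$ disjoint intervals $\langle\alpha',q\rangle+\bar p-p^*+[0,l_2/2)$. These lie in $[-\sigma/2,3\sigma/2]$, where the density of $\bar v_1$ is at least $1/(8\sigma)$. The conditional probability is thus at least $N^{d_2}l_2/(16\sigma)$. Since $N\ge1/(12\sigma)$, the product of the two bounds is at least (28).

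*The orbit.* Fix $q$ satisfying (29). For $i\le d$ put $\Lambda_i^k=\lambda_i^k-v_{x,i}$, and put $\nu^{k-1}=\lambda_m^{k-1/2}+v_{y,m}$. Start from

$$y^0=(p^*,q,b_m),\qquad \Lambda_i^0=0\ \ (i\le d),\qquad \lambda_m^0=1-v_{y,m},$$

so that $\nu^0=1$. The value of $x^0$ plays no role. Both subproblems are strongly convex, so it suffices to exhibit a sequence that satisfies their optimality conditions.

While the box constraint is inactive, these conditions and the multiplier updates read, for $i\le d$,

$$x_i^k=y_i^{k-1}-b_i-\Lambda_i^{k-1}/\beta,\qquad\beta\Delta y_i^k=-F_i^k-r\Lambda_i^{k-1},\qquad\Lambda_i^k=\rho\Lambda_i^{k-1}+sF_i^k,$$

and for the last coordinate,

$$t^k=\nu^{k-1}-\beta(y_m^k-b_m),\qquad\nu^k=\nu^{k-1}+\gamma(t^k-\nu^{k-1}).$$

Here $(F^k_1+\bar v_1,\dots,F^k_d+\bar v_d,t^k)$ must be a subgradient of $g+H$ at $y^k$.

Take the solution of (26) and set

$$p^k=p^*+P^k/\beta,\qquad q^k=q,\qquad y_m^k=b_m+(\nu^{k-1}-t^k)/\beta,$$

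with $(F_1^k,\Lambda_1^k)=(F^k,\Lambda^k)$ and $F_i^k=\Lambda_i^k=0$ for $2\le i\le d$. For small $\sigma_1$ all the conditions hold:

- We have $|p^k-p^*|\le C\sigma^2\le\sigma$. So $p^k$ stays inside its cell, $|p^k|\le1$, and the box constraint is inactive.
- The argument of the absolute value in $g$ equals $(\nu^{k-1}+\theta P^k-t^k)/\beta$. Hence $t^k$ is a subgradient of the absolute value there.
- The $p$-component of the subgradient, minus $\bar v_1$, is $\bar p-p^k+\theta t^k+\langle\alpha',q\rangle-\bar v_1=F^k$.
- In each $q$-component, the terms other than $\chi(q_i)-q_i^2/2$ contribute at most $3\sigma\le h/2$ in absolute value, including the contribution of $\bar v$. So the value $F_i^k=0$ is admissible.

This sequence is therefore the output of (2), and it is bounded.

At a saturated index, the argument of the absolute value is nonzero and $|t^k|=1$. For every element of $\partial\Psi(z^k)-v-K^T\lambda^k$, the $x_1$-component and the $p$-component then sum to $F^k$. Thus

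$$\operatorname{res}(z^k,\lambda^k)\ge\frac{|F^k|}{\sqrt2}\ge\frac{\theta/2-C\theta^2}{\sqrt2}\ge\frac{\beta^{-1/2}}6 .$$

By Lemma 11 this happens infinitely often. By (8), the sequence cannot converge. □

**Remark 4.1.** For odd $d$, the quantity (28) equals

$$\tfrac1{768}\min\{1,\beta^{-1}(12\sigma)^{-(d+1)}\}.$$

For even $d$ it has this value once $\beta\ge(12\sigma)^{-(d+2)}$. In these ranges, Theorems 10 and 12 agree up to a factor independent of $\beta$ and $\sigma$.

For every $d$, each penalty with $\sigma^{-2}\le\beta\le(12\sigma)^{-d}$ fails on some instance with probability at least $1/768$. This happens although $L=2$, $R=8d$, and both constraint blocks have orthonormal columns.

## 5. Conclusion

We studied the symmetric ADMM with relaxation factors in (3) on non-separable weakly convex problems with a bounded feasible set and a Slater condition. Under perturbations of size $\sigma$, the method converges linearly from all starting points except with probability $O(\beta^{-1}\sigma^{-(d+1)})$. This order is attained in the ranges given in Remark 4.1, and no choice of factors in (3) improves it for the basic form.

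The results separate approximate stationarity from convergence. By Theorem 10(i), a penalty of order $\epsilon^{-2}$ always produces an iterate with residual at most $\epsilon$. Convergence from every starting point can require a penalty exponential in the dimension, even after the data are perturbed. The starting points in Theorem 12 depend on the perturbation, and we do not know whether a penalty polynomial in $d$ and $1/\sigma$ suffices for a starting point fixed in advance.
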